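# On the Necessity of Algebraic-Geometry Codes for Communications over a MAC with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A four-user memoryless multiple-access channel (MAC) over $\mathbb F_q$ is investigated, in which part of the output is fed back to one user. The channel has two parameters $\rho$ and $\sigma$. It is assumed that $\rho$ is small and that $q$ is a power of two, large in terms of $\rho$. A specified rate point on the sum-rate bound is shown to be achievable if and only if $\sigma\ge 2\rho+1/A(q)$, where $A(q)$ is Ihara's constant for curves over $\mathbb F_q$. For square $q$ the threshold is $2\rho+1/(\sqrt q-1)$. Achievability uses algebraic-geometry (AG) codes, and the converse holds for arbitrary codes. At the threshold, every optimal scheme confines two of the users, up to negligible entropy, to one additive code. After extension of scalars and negligible changes, this code is a direct sum of AG codes on curves that together attain Ihara's constant. The same threshold is proved for an interference channel without feedback.

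## I. Introduction

The capacity region of a MAC can be enlarged by feedback [3]. The classical scheme of Cover and Leung [4] uses unstructured random codes. Körner and Marton [5] found that linear codes can outperform such codes in a network, and many further examples are known [6].

Heidari, Shirani and Pradhan [1], [2] asked whether structure can be *necessary*. In their three-user MAC with feedback, a component channel is useful only when the third user transmits the sum of the other two inputs. They argued that the codebooks of an optimal scheme must then be almost closed under addition.

Closure under addition is obtained by drawing a generator matrix at random. Products are different: Zamir [7] observed that channels involving both sums and products resist random and linear codes alike. This raises the question of how much structure a memoryless channel can force.

In this work we show that it can force algebraic curves. We use the gate of [1] with one sum and one product. For small $\rho$ and large fields of characteristic two, we determine exactly when a specified point on the sum-rate bound is achievable. The threshold is given by the largest asymptotic number of rational points per unit of genus on curves over $\mathbb F_q$. Thus, for square $q$, the last step of the converse is the Drinfeld–Vlăduţ bound [9], a consequence of the Riemann hypothesis for curves. No curve appears in the definition of the channel. The converse constructs the curves from the codebooks.

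The converse has two stages. First, the polynomial Freiman–Ruzsa theorem [11] and a theorem on bilinear maps [12]–[14] produce a capacity-achieving code whose componentwise square is small. Second, we prove a sharp inverse theorem for such codes.

The closest earlier results for the second stage concern MDS codes of dimension $K$ whose squares have dimension $2K-1$ [15] or $2K$ [16]. Related results in Castelnuovo theory also treat a bounded excess over $2K$ [17]. Here the field is fixed, the excess is linear in the length, and no minimum distance is assumed. Couvreur and Zémor [18] allow a linear excess for spaces that already lie in a function field. We use their combination of Kneser's and Clifford's theorems once a curve has been found. To find the curve we iterate the decomposition $f=\alpha^2+y\beta^2$, familiar from Christol's theorem [19]. The achievability proof averages over divisor classes as in [20], and handles the torsion difficulty studied in [21] by character sums.

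Section II gives the definitions. Section III presents the channel, the coding scheme and the first stage of the converse. Section IV states the inverse theorem. Section V contains the main results, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Model

Throughout, $q=2^m$, $\mathbb F=\mathbb F_q$, and $k$ is an algebraic closure of $\mathbb F$. Logarithms and entropies are in base $q$.

We consider a four-user discrete memoryless MAC with output $(Y_0,Y_1,Y_2,Y_3)$. The component $Y_0$ is fed back noiselessly to user 4.

**Definition 1.** A transmission system of length $n$ has independent uniform messages $\Theta_j\in\{1,\dots,M_j\}$, $j=1,\dots,4$. The inputs of users 1, 2 and 3 are functions of their own messages. The input of user 4 at time $t$ is a function of $(\Theta_4,Y_0^{t-1})$. The decoder estimates all messages from the whole output sequence. A sequence of systems with $n\to\infty$ *achieves* $(R_1,\dots,R_4)$ if its average error probability tends to zero and $\log M_j\ge nR_j-o(n)$ for each $j$.

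Vectors are multiplied componentwise. For linear codes $V$ and $W$, the span of all products $vw$ is denoted by $VW$, and $V^i$ is the $i$-fold product. For a set $\Omega$ of coordinates, $V|_\Omega$ is the restriction to $\Omega$. The subcode supported in $\Omega$ is $V[\Omega]$, and the subcode vanishing on $\Omega$ is $V(-\Omega)$. The index $n$ of a sequence of codes is suppressed.

**Definition 2.** Partition the coordinates into blocks of a fixed size. Let $S$ contain each block independently with probability $\rho$. A sequence of linear codes $V\subseteq\mathbb F^n$ *achieves erasure capacity $\rho$* if
$$\dim V=\rho n+o(n),\qquad \mathbb E\dim V|_S=\rho n+o(n).$$

An *AG code* is obtained by evaluating a Riemann–Roch space $L(D)$ at distinct rational points of a smooth, projective, geometrically irreducible curve over $\mathbb F$. Coordinates may be scaled by nonzero constants.

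Let $N_q(g)$ be the largest number of rational points on such a curve of genus $g$. Ihara's constant is $A(q)=\limsup_{g\to\infty}N_q(g)/g$. It satisfies $A(q)\le\sqrt q-1$ [9], with equality for square $q$ [8]. It is positive and tends to infinity with $q$ [10].

**Definition 3.** A sequence of linear codes of length $n$ is *AG of genus $\gamma$ up to $\kappa$* if the following holds after deleting at most $\kappa n+o(n)$ coordinates. The code is a subcode, of codimension at most $\kappa n+o(n)$, of a direct sum of $o(n)$ AG codes whose genera sum to at most $\gamma n+o(n)$.

The genus bound is the essential part of this definition, since every linear code arises from a curve of sufficiently large genus [22].

We use the theorems of Riemann–Roch and Clifford, Weil's theorem on zeta and $L$-functions [23], [24], and the following three facts. Write $d[X;X']=H(X+X')-\frac12H(X)-\frac12H(X')$, with $X$ and $X'$ taken independent. Write $\mathsf U_V$ for a uniform element of $V$.

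**Fact 1** ([11, Theorem 1.8, Proposition 4.1]). For random elements $X,X'$ of a finite $\mathbb F_2$-vector space, some subspace $V$ satisfies $d[X;\mathsf U_V]+d[X';\mathsf U_V]\le 11\,d[X;X']$. Applying one homomorphism to both arguments does not increase $d$.

**Fact 2** ([12], [13]; see [14, Theorem 1.2]). Suppose an $\mathbb F_2$-bilinear map $V\times V\to W$ vanishes on at least a fraction $2^{-r}$ of all pairs. Then there are subspaces $V',V''\subseteq V$ of codimension $O(r+1)$ such that the image of $V'\times V''$ spans a space of dimension $O(r+1)$.

**Fact 3** ([15, Theorem 3.3]). Let $A,A'$ be codes of full support over any field. If $AA'$ is not a direct sum of two nonzero codes with disjoint supports, then $\dim AA'\ge\dim A+\dim A'-1$.

## III. A Sum–Product MAC with Feedback

Let $\mathrm{Er}_p$ be the channel that delivers its input with probability $p$ and erases it otherwise. All erasures below are independent. Define
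$$\Phi(a_1,a_2,a_3)=(a_1+a_2,\ a_1a_2+a_3).$$

**Example 1.** Fix $\rho,\sigma\in(0,1)$. The input of user $j$ is a pair $(X'_j,X_j)$. Its entries lie in $\mathbb F$ for $j\le3$, and in $\mathbb F\times\mathbb F$ for $j=4$. The MAC consists of two parallel channels. The first has output
$$Y_0=(\mathrm{Er}_\rho\times\mathrm{Er}_\sigma)\big(\Phi(X'_1,X'_2,X'_3)+X'_4\big).$$
The second is controlled by a gate. If $X_4=\Phi(X_1,X_2,X_3)$, then
$$(Y_1,Y_2,Y_3)=\big(\mathrm{Er}_\rho(X_1),\mathrm{Er}_\rho(X_2),\mathrm{Er}_\sigma(X_3)\big).$$
Otherwise the gate *fails*, and $X_1,X_2,X_3$ are replaced in this formula by independent uniform symbols.

On average $3\rho+2\sigma$ symbols are delivered per channel use, and this bounds the sum rate. We study the following point on that bound:
$$\mathbf R^*=(\rho,\ \rho,\ \sigma,\ \rho+\sigma).$$

**Lemma 1.** Suppose $q\ge2^9$ and $\sigma\ge2\rho+1/A(q)$. For every $\xi>0$ there is a sequence of pairs of AG codes $V,W$ with $V^2\subseteq W$ and with rates at least $\rho-\xi$ and $\sigma-\xi$. Their block error probabilities over $\mathrm{Er}_\rho$ and $\mathrm{Er}_\sigma$, respectively, tend to zero.

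*Proof.* See Appendix A. ∎

These codes are used in the block-Markov scheme of [1].

*Encoders 1, 2 and 3.* In each block, the users encode fresh messages into $\mathbf X'_1,\mathbf X'_2\in V$ and $\mathbf X'_3\in W$. On their second inputs they repeat the codewords of the preceding block.

*Encoder 4.* It encodes a fresh message into $\mathbf X'_4\in V\times W$ and subtracts this word from the feedback. Since $\Phi(\mathbf X'_1,\mathbf X'_2,\mathbf X'_3)\in V\times W$, it can fill in the erasures. It sends the result as $\mathbf X_4$ in the next block.

*Decoder.* It decodes the first three messages from the second channel. It then subtracts $\Phi$ from the preceding block of $Y_0$ and decodes the fourth message.

All second inputs are zero in the first block, and the last block carries no fresh messages. For a fixed number of blocks the error probability tends to zero. Hence $\mathbf R^*$ is achievable under the assumptions of Lemma 1.

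### A. Converse

Let $\mathbf X_j\in\mathbb F^n$ be the sequence of second inputs of user $j\le3$. These three vectors are independent.

**Lemma 2.** Every sequence of systems that achieves $\mathbf R^*$ satisfies
$$H(\mathbf X_1),\,H(\mathbf X_2)=\rho n+o(n),\qquad H(\mathbf X_3)=\sigma n+o(n),\tag{1}$$
$$H\big(\Phi(\mathbf X_1,\mathbf X_2,\mathbf X_3)\big)\le(\rho+\sigma)n+o(n),\tag{2}$$
$$H\big(\mathbf X_1|_S\,\big|\,S\big)\ge\rho n-o(n).\tag{3}$$
Here $S$ contains each coordinate independently with probability $\rho$.

*Proof.* See Appendix B. ∎

An *additive code* is an $\mathbb F_2$-subspace $V\subseteq\mathbb F^n$. Its *extension of scalars* $\widetilde V\subseteq\mathbb F^{mn}$ is the $\mathbb F$-span of the words $(v,v^2,v^4,\dots,v^{2^{m-1}})$, $v\in V$.

**Lemma 3.** Suppose independent vectors $\mathbf X_1,\mathbf X_2,\mathbf X_3$ satisfy (1)–(3). Then there are additive codes $V$ with
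$$\log|V|=\rho n+o(n),\qquad H(\mathbf X_j\bmod V)=o(n)\quad(j=1,2).\tag{4}$$
Moreover, $\widetilde V$ achieves erasure capacity $\rho$, and $\dim\widetilde V^2\le\sigma mn+o(n)$.

*Proof.* See Appendix C. ∎

**Remark 1.** It matters that only $Y_0$ is fed back. In the example of [1], a helper that sees the whole output also decodes the old messages. User 1 can then add to its second input an old message, encoded with an independent generator matrix. The helper and the receiver both compensate for this term. The scheme stays optimal, while the sum of the two codebooks becomes exponentially larger than either one. So the sumset conclusion of [1, Lemma 3] also requires a restriction on the feedback.

## IV. Capacity-Achieving Codes with Small Squares

Let $\varepsilon\in(0,1/10)$ be the absolute constant of Lemma 4 below. The standing assumption is
$$0<\rho\le\varepsilon,\qquad \rho\,A(q)\ge144/\varepsilon.\tag{5}$$
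For each $\rho\le\varepsilon$, it holds for all sufficiently large powers $q$ of two. It implies $q\ge2^9$. We do not optimize the constants.

**Theorem 1.** Assume (5). Suppose the linear codes $V\subseteq\mathbb F^n$ achieve erasure capacity $\rho$, and $\dim V^2\le(2\rho+\gamma)n+o(n)$. Then
$$\Delta:=\gamma-1/A(q)\ \ge\ 0,$$
and $V$ is AG of genus $\gamma$ up to $144\Delta/(\varepsilon\rho)$.

*Proof.* See Appendix F. ∎

The main step is to find one curve. Extend scalars to $k$, and regard the nonzero columns of $V$ as points of the projective space on which $V$ is the space of linear forms. Let $\mathcal Q$ be the intersection of all quadrics through these points. Elements of $V$ and of $V^2$ can be restricted to any irreducible curve $C\subseteq\mathcal Q$. Put $s(C)=\dim V|_C$.

**Lemma 4.** There is an absolute constant $\varepsilon\in(0,1/10)$ with the following property. Let $V$ achieve erasure capacity $\rho\le\varepsilon$, and fix $\delta>0$ and $s_0$. For large $n$, every $k$-subspace $N\subseteq V$ with
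$$\dim N\ge\delta n,\qquad \dim NV\le(2+\varepsilon)\dim N$$
has nonzero restriction to some irreducible curve $C\subseteq\mathcal Q$ with $s(C)>s_0$.

*Proof.* See Appendix E. ∎

## V. The Threshold and the Necessity of AG Codes

**Theorem 2.** Consider Example 1 under assumption (5), and put $\Delta=\sigma-2\rho-1/A(q)$.

1. The point $\mathbf R^*$ is achievable if and only if $\Delta\ge0$. For square $q$ this condition is
$$\sigma\ \ge\ 2\rho+\frac1{\sqrt q-1}.$$
2. For every sequence of systems that achieves $\mathbf R^*$, there are additive codes $V$ satisfying (4) such that $\widetilde V$ is AG of genus $\sigma-2\rho$ up to $144\Delta/(\varepsilon\rho)$.

*Proof.* Achievability was shown in Section III. For the rest, apply Lemmas 2 and 3. Then apply Theorem 1 to $\widetilde V$ with $\gamma=\sigma-2\rho$. ∎

**Remark 2.** Part 2 is informative when $\Delta$ is small compared with $\varepsilon\rho$. At $\Delta=0$, the curves carry $mn-o(n)$ distinct rational points and have total genus at most $mn/A(q)+o(n)$. Every optimal scheme therefore yields a family of curves that together attain Ihara's constant.

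The threshold also appears without feedback, in a channel that does not depend on $\sigma$.

**Theorem 3.** Assume (5). Consider the four-user interference channel
$$Y_1=\mathrm{Er}_\rho(X_1),\quad Y_2=\mathrm{Er}_\rho(X_2),\quad Y_3=X_3,\quad Y_4=X_4+\Phi(X_1,X_2,X_3),$$
where receiver $j$ decodes message $j$ from $Y_j^n$. For $\sigma\in(0,1)$, the point $(\rho,\rho,\sigma,2-\rho-\sigma)$ is achievable if and only if $\sigma\ge2\rho+1/A(q)$.

*Proof.* For achievability, users 1, 2 and 3 use the codes $V,V,W$ of Lemma 1. User 4 sends coset representatives of $V\times W$, and receiver 4 reduces modulo $V\times W$. Reliability over the erasure channels implies $\dim V+\dim W\le(\rho+\sigma)n+o(n)$, which gives the fourth rate.

For the converse, discard messages at random so that each rate tends to its stated value. Fano's inequality at the first three receivers gives (1) and (3). At receiver 4 it gives
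$$(2-\rho-\sigma)n-o(n)\le I(\Theta_4;Y_4^n)\le2n-H\big(\Phi(\mathbf X_1,\mathbf X_2,\mathbf X_3)\big),$$
which is (2). Apply Lemma 3 and Theorem 1. ∎

## VI. Conclusion

For small $\rho$ and large fields of characteristic two, we found the exact achievability threshold of a rate point in a MAC with partial output feedback, and in an interference channel. At the threshold, optimal schemes for the MAC must be built from AG codes in the sense of Theorem 2. Any evaluation of these capacity regions determines $A(q)$, which to our knowledge is unknown for non-square $q$. We have not determined the rest of either region, nor the threshold for small $q$ or with the whole output fed back.

## Appendix A. Proof of Lemma 1

Put $\gamma=\sigma-2\rho\ge1/A(q)$. Take curves $C$ of genus $g\to\infty$ with $|C(\mathbb F)|/g\to A(q)$. Select $n=\min(|C(\mathbb F)|,\lfloor g/\gamma\rfloor)$ rational points, so that $g/n\to\gamma$.

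**Codebook construction.** Let $\xi$ be small. Choose a divisor class uniformly among those of degree $g+\lfloor(\rho-2\xi)n\rfloor$. Represent it by a divisor $D$ whose support avoids the selected points. Let $V$ and $W$ be the evaluations of $L(D)$ and $L(2D)$. Then $V^2\subseteq W$. By Riemann–Roch, the two function spaces have dimensions at least $(\rho-2\xi)n$ and $(\sigma-4\xi)n-o(n)$.

**Error analysis.** Let $i=1$ for $V$ and $i=2$ for $W$. Let $S$ be the divisor of unerased points. A function in $L(iD)$ is determined by its unerased values unless the class of $iD-S$ contains an effective divisor. With probability tending to one, $e:=\deg(iD-S)\le g-\xi n$. Fix such an $S$. We may assume $e\ge0$.

Let $J$ be the group of divisor classes of degree zero. Use a rational point to identify the classes of each degree with $J$. The class of $iD-S$ is uniform on a coset of $iJ$. By orthogonality of characters, it contains an effective divisor with probability at most
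$$\frac1{|J|}\sum_{\chi\in\widehat{J/iJ}}|a_e(\chi)|,\qquad a_e(\chi)=\sum_{E\ge0,\ \deg E=e}\chi(E).$$

For $\chi\ne1$, Weil's theorem says that $\sum_ea_e(\chi)u^e$ is a polynomial of degree $2g-2$ whose reciprocal roots have modulus $\sqrt q$. Hence $|a_e(\chi)|\le4^gq^{g/2}$. Also $|J/iJ|\le4^g$ and $|J|\ge(\sqrt q-1)^{2g}$. These characters contribute at most $\big(16\sqrt q/(\sqrt q-1)^2\big)^g$, which tends to zero for $q\ge2^9$.

For $\chi=1$ and $|u|<1/q$,
$$\sum_ea_e(1)u^e=\frac{P(u)}{(1-u)(1-qu)},\qquad P(u)=\prod_{l=1}^{2g}(1-\omega_lu),$$
where $|\omega_l|=\sqrt q$ and $P(1/q)=q^{-g}|J|$. Take $u=(1-1/g)/q$. Then $|1-\omega_lu|\le(1+1/g)|1-\omega_l/q|$, so $P(u)=O(q^{-g}|J|)$. Since $u^{-e}\le4q^e$, we get $a_e(1)/|J|=O(gq^{e-g})\to0$.

Thus some class $D$ makes both error probabilities tend to zero. In particular, both evaluation maps are injective. Replacing $\xi$ by $\xi/5$ gives the stated rates. ∎

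## Appendix B. Proof of Lemma 2

Let $h_0$ be the entropy of the five erasure indicators in one channel use. Let $f$ be the expected number of gate failures. Given the inputs, one output has entropy $h_0+2\rho+\sigma$ if the gate fails, and $h_0$ otherwise. By Fano's inequality,
$$\sum_j\log M_j-o(n)\le H(Y_0^n,\dots,Y_3^n)-nh_0-(2\rho+\sigma)f\le(3\rho+2\sigma)n-(2\rho+\sigma)f.$$
It follows that $f=o(n)$ and $\log M_j=nR_j^*+o(n)$. By subadditivity, it also follows that each $Y_j^n$ has entropy within $o(n)$ of the maximum allowed by its erasure probabilities.

For $j\le3$, compare $Y_j^n$ with $\mathbf X_j$ under the same erasures. They differ in $o(n)$ positions on average, so their entropies differ by $o(n)$. This proves (3) and its analogues for $j=2,3$. Together with $H(\mathbf X_j)\le\log M_j$, it proves (1).

Let $\mathbf T=\Phi(\mathbf X_1,\mathbf X_2,\mathbf X_3)$. It differs in $f$ positions on average from $\mathbf X_4$, which is a function of $(\Theta_4,Y_0^n)$. Also, $\mathbf T$, $\Theta_4$ and the erasure pattern are independent. Therefore
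$$H(\mathbf T)\le I(\mathbf T;Y_0^n\mid\Theta_4)+o(n)\le(\rho+\sigma)n+o(n).\qquad∎$$

## Appendix C. Proof of Lemma 3

**Sums.** Put $T=\mathbf X_1+\mathbf X_2$. Independence gives $H(T)\ge H(\mathbf X_1)$ and $H(\mathbf X_1\mathbf X_2+\mathbf X_3\mid T)\ge H(\mathbf X_3)$. By (1) and (2), both are tight up to $o(n)$. Hence $d[\mathbf X_1;\mathbf X_2]=o(n)$ and $H(\mathbf X_1\mid T)=\rho n+o(n)$.

Fact 1 gives an additive code $V_0$ with $d[\mathbf X_j;\mathsf U_{V_0}]=o(n)$ for $j=1,2$. For any $X$,
$$d[X;\mathsf U_{V_0}]=H(X\bmod V_0)+\tfrac12\big(\log|V_0|-H(X)\big)\ge\tfrac12H(X\bmod V_0).$$
So $V_0$ satisfies (4). Let $X^{(t)}$ have the law of $\mathbf X_1$ given $T=t$. The same identity shows that $d[X^{(t)};\mathsf U_{V_0}]$ has mean $o(n)$ over $t$.

**Products.** For $Z$ independent of $\mathbf X_3$, put $\|Z\|=H(Z+\mathbf X_3)-H(\mathbf X_3)$. Independent variables satisfy the submodularity inequality
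$$H(Z_1+Z_2+Z_3)+H(Z_2)\le H(Z_1+Z_2)+H(Z_2+Z_3).$$
For independent $Z,Z'$ it gives
$$\|Z+Z'\|\le\|Z\|+\|Z'\|,\qquad \|Z'\|\le\|Z\|+2d[Z;Z'].$$

Given $T=t$, we have $\mathbf X_1\mathbf X_2=\lambda_t(\mathbf X_1)$, where $\lambda_t(x)=x^2+tx$ is additive. By the tightness noted above, $\|\lambda_t(X^{(t)})\|$ has mean $o(n)$. By Fact 1 and the second inequality, so does $\|\mathsf U_{\lambda_tV_0}\|$.

Take independent copies $T_1,T_2,\dots$ of $T$, and put $W_l=\sum_{i\le l}\lambda_{T_i}V_0$. The first inequality gives
$$\log|W_l|\le H(\mathbf X_3)+\sum_{i\le l}\|\mathsf U_{\lambda_{T_i}V_0}\|.$$
Let $L\to\infty$ slowly enough that this sum has mean $o(n)$ at $l=L$. Some $l<L$ has $\mathbb E\log|W_{l+1}/W_l|\le n/L$. By Markov's inequality, we can fix a value $W$ of $W_l$ and a set $\Sigma$ with $\Pr(T\in\Sigma)\to1$ such that
$$\log|W|\le\sigma n+o(n),\qquad \max_{t\in\Sigma}\log|(\lambda_tV_0+W)/W|=o(n).$$

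Since $H(T\mid T\bmod V_0)=\log|V_0|-o(n)$, some coset of $V_0$ contains $q^{-o(n)}|V_0|$ elements of $\Sigma$. For two such elements, $\lambda_t+\lambda_{t'}$ is multiplication by $t+t'\in V_0$. Hence $vv'\in W$ for a fraction $q^{-o(n)}$ of all pairs $v,v'\in V_0$.

Apply Fact 2 to the product map $V_0\times V_0\to\mathbb F^n/W$, and let $V=V'\cap V''$. Then $V$ satisfies (4). Its products span an additive code of size at most $q^{\sigma n+o(n)}$. Since $H(\mathbf X_1|_S)\le H(\mathbf X_1\bmod V)+\log\big|V|_S\big|$ for each fixed $S$, (3) gives $\mathbb E\log\big|V|_S\big|=\rho n+o(n)$.

**Extension of scalars.** The map $a\otimes v\mapsto(av^{2^i})_{0\le i<m}$ is an isomorphism of algebras $\mathbb F\otimes_{\mathbb F_2}\mathbb F\to\mathbb F^m$. Thus $\widetilde V=\mathbb F\otimes_{\mathbb F_2}V$ has dimension $m\log|V|$. The operation commutes with products and with restriction. This proves the lemma, with blocks of size $m$ in Definition 2. ∎

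## Appendix D. Auxiliary Results

From here on, scalars are extended to $k$ and $V$ achieves erasure capacity $\rho$. A *general* element is one in a suitable nonempty Zariski-open set. A general word of a code has the same support as the code.

**Lemma 5.** The following hold, with error terms uniform in the sets and subspaces involved.

1. For every $\Omega$, $\dim V|_\Omega\ge\rho|\Omega|-o(n)$ and $\dim V[\Omega]\le\rho|\Omega|+o(n)$.
2. A family of disjoint, linearly dependent sets of columns of bounded size has $o(n)$ members.
3. Fix $\eta\in(0,1)$. Let $U\subseteq V[B]$ satisfy $\dim U\ge(1-\eta^2)\rho|B|$. There are a random set $Z\subseteq B$ and a random word $y\in U(-Z)$ with these properties. Each coordinate lies in $Z$ with probability at most $\rho$. The word $y$ has on average at most $\eta|B|+o(n)$ zeros in $B\setminus Z$. For every $\Omega\subseteq B$,
$$\mathbb E\dim U|_{Z\cap\Omega}\ge\rho|\Omega|-2\eta\rho|B|-o(n).$$

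*Proof.* The nullity $\nu_V(\Omega)=|\Omega|-\dim V|_\Omega$ is increasing in $\Omega$. By Definition 2, both $\nu_V(S)$ and $\dim V(-S)$ have mean $o(n)$. Part 1 follows by averaging
$$\dim V|_\Omega\ge|S\cap\Omega|-\nu_V(S),\qquad \dim V[\Omega]\le|S\cap\Omega|+\dim V(-S).$$
In part 2, each set lies in $S$ with probability bounded below, and each set that does so adds at least one to $\nu_V(S)$.

For part 3, obtain $Z$ from $S\cap B$ by discarding each block independently with probability $\eta$. We have
$$\mathbb E\,\nu_U(S\cap B)=\rho|B|-\dim U+\mathbb E\dim U(-S)\le\eta^2\rho|B|+o(n).$$
This gives the rank bound. Let $y$ be general in $U(-Z)$. Its zeros in $B\setminus Z$ are the columns of $U$ spanned by those in $Z$. Given $Z$, each lies in $S$ with probability at least $\eta\rho$, and then adds one to $\nu_U(S\cap B)$. This bounds their mean number. ∎

The next lemma is classical [25].

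**Lemma 6.** Let $T_0$ have maximal rank in a $k$-linear space of matrices. Then $T(\ker T_0)\subseteq\operatorname{im}T_0$ for every $T$ in the space.

*Proof.* Otherwise $T_0+\lambda T$ has larger rank for general $\lambda$. ∎

**Lemma 7.** Let $A,A'\subseteq k^\Gamma$ have full support, and suppose no two columns of $A'$ are proportional. Let $\Gamma'$ be the set of coordinates whose unit vectors are not in $AA'$. Then
$$\dim AA'\ge\dim A+\tfrac12\dim A'|_{\Gamma'}.$$

*Proof.* Decompose $AA'$ into indecomposable summands with disjoint supports. Apply Fact 3 on each support $\Omega$ and sum. The supports with $|\Omega|\ge2$ cover $\Gamma'$. On each of them $\dim A'|_\Omega\ge2$, so $\dim A'|_\Omega-1\ge\frac12\dim A'|_\Omega$. ∎

We also use two standard properties of a general hyperplane $\Pi$ and an irreducible reduced projective curve $C$ of degree $d$. They hold in every characteristic.

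- **(H1)** The section $\Pi\cap C$ consists of $d$ distinct points, which span the intersection of $\Pi$ with the span of $C$. Indeed, $\Pi$ is transversal to $C$. A linear form vanishing on the section, divided by the equation of $\Pi$, is regular on $C$ and hence constant.
- **(H2)** A given constructible condition on pairs $(\Pi,z)$, with $z\in\Pi\cap C$, holds for all points of the section or for none. Indeed, the pairs form an irreducible variety of the same dimension as the space of hyperplanes.

## Appendix E. Proof of Lemma 4

Put $K=\dim N$, $B=\operatorname{supp}N$ and $b=|B|$. Only powers of codes up to 125 occur, so all implied constants are absolute. Since $K\ge\delta n$, the terms $o(n)$ are absorbed into $O(\varepsilon K)$.

**Step 1: A subcode with slowly growing powers.** Apply Lemma 5(3) to $V$ on all $n$ coordinates, letting $\eta\to0$ slowly. By Lemma 5(1), $\mathbb E\dim yN\ge K-\rho^2b-o(n)$. Also $\mathbb E\dim V(-Z)=o(n)$.

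Fix $x\in N$ with support $B$. Since $yN$ vanishes on $Z$,
$$\dim NV\ge\dim V|_{Z\cap B}+\dim yN,\qquad \dim(xN+yN)\ge\dim N|_Z+\dim yN.$$
Averaging the first inequality gives $(2+\varepsilon)K\ge\rho b+K-\rho^2b-o(n)$. As $K\le\rho b+o(n)$, we get $\rho b=(1+O(\varepsilon))K$. Averaging the second, we can fix $y$ such that $xN+yN$ has codimension $O(\varepsilon K)$ in $NV$.

Apply Lemma 6 to the maps $N\to NV/(xN+yN)$ given by multiplication by $f\in V$. Let $f_0$ have maximal rank, and let $U$ be its kernel. Then $\dim U=K-O(\varepsilon K)$ and $VU\subseteq NL$, where $L=\langle x,y,f_0\rangle$. By induction, $U^i\subseteq NL^{i-1}$.

Write $NL=N\langle x,y\rangle+R$ with $\dim R=O(\varepsilon K)$. Another induction gives $NL^i\subseteq N\langle x,y\rangle^i+RL^{i-1}$. Hence
$$\dim U^i\le iK+O(\varepsilon K)\qquad(1\le i\le125).\tag{6}$$

**Step 2: The powers are evenly spread.** Apply Lemma 5(3) to $U$ and $B$, with $\eta$ a suitable constant multiple of $\sqrt\varepsilon$. We may take $\rho\le\varepsilon\le\eta$. Let $(Z,y)$ now denote this new random pair.

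The rank bound gives $\dim U|_\Omega\ge\rho|\Omega|-O(\eta K)$ for $\Omega\subseteq B$. So the support $B'$ of $U$ has size $b-O(\eta b)$. Restrict to $B'$ and divide all words by a general word of $U$. Thus $1\in U$, and the powers of $U$ are nested.

For $\Omega\subseteq B'$,
$$\dim(U^i+yU^i)|_\Omega\ge\dim U|_{Z\cap\Omega}+\dim U^i|_{\Omega\cap\operatorname{supp}y}.\tag{7}$$
The word $y$ has $O(\eta b)$ zeros on average. Averaging (7) and using induction gives the first of the following bounds. The second follows from the first, applied to $B'\setminus\Omega$, and from (6):
$$\dim U^i|_\Omega\ge i\rho|\Omega|-O(\eta K),\qquad \dim U^i[\Omega]\le i\rho|\Omega|+O(\eta K).\tag{8}$$
We draw two consequences.

- **(a)** A general word in a subspace of $U^i$ of codimension $c$ has at most $c/(i\rho)+O(\eta b)$ zeros.
- **(b)** For general $y\in U$, the space $U\langle1,y\rangle^{i-1}$ has codimension $O(\eta K)$ in $U^i$.

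Statement (a) is the first bound in (8), applied to the common zeros. For (b), inequality (7) shows that $U^i+yU^i$ has codimension $O(\eta K)$ in $U^{i+1}$ for some $y$, hence for general $y$. Now use induction on $i$.

**Step 3: A general word is almost nowhere a ratio of squares.** Square roots are taken componentwise. They are additive, so $\{\sqrt f:f\in U\}$ is a $k$-linear space. Its elements act by multiplication as maps $U^{31}\to k^{B'}/U^{31}$. Fix a general $y\in U$, so that (b) holds and $\sqrt y$ has maximal rank.

Let $v$ be a general element of the kernel $\{v\in U^{31}:\sqrt y\,v\in U^{31}\}$, and let $B_0$ be its support. Lemma 6 gives
$$\sqrt f\,v\in U^{31}+\sqrt y\,U^{31}\qquad(f\in U).$$
Let $f\in U\langle1,y\rangle^{124}$. Since $(\sqrt y)^2\in U$, it follows that $\sqrt f\,v\in U^{93}+\sqrt y\,U^{93}$. Multiplying by $v$ gives $\sqrt f\,v^2\in U^{124}[B_0]$.

The word $\sqrt f\,v^2$ determines $f|_{B_0}$. So (b) and (8) give
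$$125\rho|B_0|\le124\rho|B_0|+O(\eta K),$$
that is, $|B_0|=O(\eta b)$. Consequently $\dim U|_{B_0}=\dim vU\le\dim U^{32}[B_0]=O(\eta K)$.

By (a), a general $e\in U(-B_0)$ has $O(\eta b)$ zeros. If $\alpha^2+y\beta^2=0$ with $\alpha,\beta\in U^{31}$, then $\alpha=\sqrt y\beta$, and both words are supported in $B_0$. Hence
$$\alpha,\beta\in U^{31},\quad\alpha^2+y\beta^2=0\quad\Longrightarrow\quad e\alpha=e\beta=0.\tag{9}$$

**Step 4: Two common denominators.** Let $Q_l=\{\alpha^2+y\beta^2:\alpha,\beta\in U^l\}$. This is a $k$-subspace of $U^{2l+1}$. By Step 3,
$$\dim Q_{13}\ge2\dim U^{13}-\dim U^{13}[B_0]\ge26K-O(\eta K).$$
So $Q_{13}$ has codimension at most $K+O(\eta K)$ in $U^{27}$.

Apply Lemma 6 to the maps $\{h^2:h\in U^2\}\to U^{27}/Q_{13}$ given by multiplication by $f\in U^{23}$. Let $f_1$ have maximal rank, and let $h$ be general in $\{h\in U^2:h^2f_1\in Q_{13}\}$. By (a), $h$ has at most $(\frac12+O(\eta))b$ zeros. For each $f\in U^{23}$ there is $h'\in U^2$ with $h^2f\in Q_{13}+f_1h'^2$. Multiplying by $h^2$ gives
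$$h^4U^{23}\subseteq Q_{15}.\tag{10}$$

Next, $UV/U^2$ has dimension $O(\eta K)$, by (8) and the bound on $\dim NV$. Apply Lemma 6 to the maps $U\to UV/U^2$ given by $f\in V$. Let $f_2$ have maximal rank, and let $e'$ be general in its kernel. Then $e'$ has $O(\eta b)$ zeros and $e'V\subseteq U^2+f_2U$. Hence
$$e'^2V\subseteq U^3.\tag{11}$$

Let $G\subseteq B'$ be the support of $hee'$. For small $\varepsilon$ we have $|G|\ge0.49b$.

**Step 5: Every point of $G$ lies on a curve.** Choose a basis $1,u_1,u_2,\dots$ of $U$. Let $\mathcal X$ be the affine scheme defined by all polynomial relations of degree at most 46 among the words $u_i$. Each coordinate $P\in B'$ gives a point of $\mathcal X$.

A point of $\mathcal X$ with values in a $k$-algebra $\Lambda$ is the same as a linear map $\varphi:U^{23}\to\Lambda$ with $\varphi(1)=1$ such that
$$\sum_lf_lf'_l=0\quad\Longrightarrow\quad\sum_l\varphi(f_l)\varphi(f'_l)=0\qquad(f_l,f'_l\in U^{23}).\tag{12}$$
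Indeed, (12) makes $\varphi$ multiplicative on monomials of degree at most 23, and every monomial of degree at most 46 is a product of two of these.

Fix $P\in G$, and put $\Lambda_r=k[t]/(t^r)$. We construct, for $r=1,2,4,\dots$, a point $\varphi$ with values in $\Lambda_r$ that reduces to $P$ modulo $t$ and has $\varphi(y)=y(P)+t$. For $r=1$, take evaluation at $P$.

Suppose $\varphi$ is given for $r$. The elements $\varphi(h)$ and $\varphi(e)$ are units. In characteristic two, squaring defines a ring homomorphism $\mathrm{sq}:\Lambda_r\to\Lambda_{2r}$. Put $\bar y=y(P)+t\in\Lambda_{2r}$, and note that $\bar y^2=\mathrm{sq}\,\varphi(y)$.

For $f\in U^{23}$, use (10) to write $h^4f=\alpha^2+y\beta^2$ with $\alpha,\beta\in U^{15}$. Define
$$\psi(f)=\frac{\mathrm{sq}\,\varphi(\alpha)+\bar y\;\mathrm{sq}\,\varphi(\beta)}{(\mathrm{sq}\,\varphi(h))^2}\in\Lambda_{2r}.$$
By (9), two choices of $(\alpha,\beta)$ differ by words annihilated by $e$. Such words are killed by $\varphi$, so $\psi$ is well defined. It is linear and reduces to evaluation at $P$. It also satisfies $\psi(1)=1$ and $\psi(y)=\bar y$.

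To check (12), suppose $\sum_lf_lf'_l=0$. Multiplying by $h^8$ gives $\mathsf a^2+y\mathsf b^2=0$, where
$$\mathsf a=\sum_l(\alpha_l\alpha'_l+y\beta_l\beta'_l),\qquad \mathsf b=\sum_l(\alpha_l\beta'_l+\alpha'_l\beta_l).$$
Both words lie in $U^{31}$, so $e\mathsf a=e\mathsf b=0$ by (9). These are relations of degree at most 32, and they hold at the point $\varphi$. Hence $\varphi(\mathsf a)=\varphi(\mathsf b)=0$, and
$$(\mathrm{sq}\,\varphi(h))^4\sum_l\psi(f_l)\psi(f'_l)=\mathrm{sq}\,\varphi(\mathsf a)+\bar y\;\mathrm{sq}\,\varphi(\mathsf b)=0.$$
This completes the induction.

The local ring of $\mathcal X$ at $P$ therefore maps onto $k[t]/(t^r)$ for arbitrarily large $r$. It is not Artinian, so $P$ lies on an irreducible curve in $\mathcal X$.

**Step 6: One of the curves has a large span.** By (11), the rule $z\mapsto\big(f\mapsto(e'^2f)(z)\big)$ defines a map $\iota$ from $\mathcal X\setminus\{e'=0\}$ to the projective space of $V$. A quadratic relation in $V$ gives a relation of degree six in $U$, so the image lies in $\mathcal Q$.

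For $f\in U$, we have $(e'^2f)(z)=e'(z)^2f(z)$. Hence $\iota$ is injective, and $U\subseteq N$ has no common zero on its image. It sends each $P\in G$ to the corresponding column of $V$.

Assign each $P\in G$ to one curve of $\mathcal X$ through it. Let the distinct curves have projective closures $\mathcal Y_j$, degrees $d_j$ and assigned sets $G_j$. Let $s_j=s(\overline{\iota(\mathcal Y_j)})$. Since $\iota$ is given by cubics, $s_j\le3d_j+1\le4d_j$. Suppose, for a contradiction, that all $s_j\le s_0$.

If $|G_j|>s_j$, then $G_j$ contains at least $|G_j|/(2s_0+2)$ disjoint dependent sets of $s_j+1$ columns. By Lemma 5(2), such curves carry $o(n)$ assigned points in total. Discard them. The remaining curves carry at least $0.48b$ assigned points, and each has $|G_j|\le4d_j$.

Let $\mathcal Y$ be their union, and let $\Gamma$ be a general hyperplane section of $\mathcal Y$. Let $A\subseteq k^\Gamma$ be the evaluation of $U$ on $\Gamma$. Write $\mathrm{hf}(i)$ for the dimension of the space of forms of degree $i$ restricted to $\mathcal Y$. Multiplication by the equation of the hyperplane gives $\mathrm{hf}(i)-\mathrm{hf}(i-1)\ge\dim A^i$. Also $\mathrm{hf}(46)\le\dim U^{46}$. Summing over $23\le i\le46$ and using (6) yields
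$$\dim A^{23}\le\tfrac1{24}\big(46+O(\varepsilon)\big)K<2K.\tag{13}$$

Call a point of $\Gamma$ *isolated* if its unit vector is in $A^{23}$. By (H2), either all or none of the points of $\Gamma$ on a given curve are isolated. By (13), the curves with isolated points have total degree below $2K$. They carry at most $8K\le0.01b$ assigned points.

The other curves carry at least $0.47b$ assigned points. By (8), their span has dimension at least $0.47\rho b-O(\eta K)\ge0.4K$. By (H1), two general hyperplane sections of these curves together generate that span. So one general section spans at least $0.2K$ dimensions.

Lemma 7 now gives $\dim A^{i+1}\ge\dim A^i+0.1K$ for $1\le i\le22$. Thus $\dim A^{23}\ge2.2K$, contradicting (13). Some $s_j$ therefore exceeds $s_0$, and $C=\overline{\iota(\mathcal Y_j)}$ is the required curve. ∎

## Appendix F. Proof of Theorem 1

### A. Removing curves one at a time

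By a diagonal argument, Lemma 4 remains valid with $\delta\to0$ and $s_0\to\infty$ sufficiently slowly. Assume $s_0\ge100$.

Start with $N_0=V$. As long as $N_{j-1}$ has nonzero restriction to an irreducible curve $C_j\subseteq\mathcal Q$ with $s_j:=s(C_j)>s_0$, let $N_j$ be the kernel of that restriction. Let $N$ be the final subspace. Lemma 4 gives $\dim NV\ge(2+\varepsilon)\dim N-o(n)$.

Put $V_j=V|_{C_j}$, $W_j=N_{j-1}|_{C_j}$ and $w_j=\dim W_j$. Define
$$c_j=\dim W_jV_j-2w_j.$$
Restriction maps $N_{j-1}V$ onto $W_jV_j$, and its kernel contains $N_jV$. Hence $\dim V^2\ge\sum_j\dim W_jV_j+\dim NV$. Since $\dim V=\sum_jw_j+\dim N$,
$$\sum_jc_j+\varepsilon\dim N\le\gamma n+o(n).\tag{14}$$

Let $\widetilde C_j$ be the normalization of $C_j$, of genus $g_j$. Let $\mathcal L_j$ be its hyperplane bundle, of degree $d_j$, and put $\ell_j=\dim H^0(\mathcal L_j)$.

**Claim 1.** We have $c_j\ge\min\{d_j-w_j,\ (s_j-3)/2\}$.

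*Proof.* Let $\Gamma$ be the zero set of a general $y\in V_j$. Since $yW_j$ vanishes on $\Gamma$,
$$\dim W_jV_j\ge w_j+\dim(W_jV_j)|_\Gamma.$$
By (H1), $\dim V_j|_\Gamma=s_j-1$ and $\dim W_j|_\Gamma\ge w_j-1$. Both restrictions have full support. By (H2), their product contains all unit vectors or none. In the first case its dimension is $d_j$. In the second, Lemma 7 bounds it below by $w_j-1+(s_j-1)/2$. ∎

Call $j$ *good* if $c_j\le s_j/10$. For good $j$, Claim 1 gives $d_j-w_j\le c_j\le s_j/10$. As $w_j\le s_j\le d_j+1$, we obtain $w_j\ge0.9s_j-1$ and $d_j\le1.1s_j$. By Clifford's theorem, $\mathcal L_j$ is nonspecial. Thus
$$\ell_j=d_j+1-g_j,\qquad g_j\le s_j/10+1,\qquad c_j\ge g_j-1+(\ell_j-w_j).$$
There are $o(n)$ good indices, and their $s_j$ sum to $O(n)$. Every other index has $c_j>w_j/10\ge\varepsilon w_j$.

From now on, all indices and sums refer to good curves. Put $g=\sum g_j$ and $c=\gamma n-g$. Inequality (14) becomes
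$$\sum(\ell_j-w_j)+\varepsilon\Big(\dim V-\sum w_j\Big)\le c+o(n).\tag{15}$$
In particular, $c\ge-o(n)$. Moreover, $\dim V^2\le2\dim V+g+c+o(n)$ and $\sum(w_j+d_j)\ge2\sum w_j+g-o(n)$. So for some $\theta=3c/\varepsilon+o(n)$,
$$\sum(\ell_j-w_j)\le\theta,\qquad \dim V^2-\sum(w_j+d_j)\le\theta.\tag{16}$$

The filtration by the $N_j$ also shows that, for every set $I$ of good indices,
$$\text{the image of }V\text{ in }\bigoplus_{j\in I}H^0(\mathcal L_j)\text{ has dimension at least }\sum_{j\in I}w_j.\tag{17}$$

### B. Points off the good curves

Let $Z\subseteq\mathcal Q$ be a linearly independent set of points. Put $V'_j=V(-Z)|_{C_j}$. Call $j$ *safe* for $Z$ if $\dim V'_j\ge s_j/2$. In that case, let $E_j(Z)$ be the common zero divisor of $V'_j$ on $\widetilde C_j$.

**Claim 2.** For any set $I$ of safe indices,
$$|Z|-\theta-\sum_{j\notin I}(w_j+d_j)\ \le\ \sum_{j\in I}\deg E_j(Z)\ \le\ |Z|+\theta.$$

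*Proof.* Write $E_j=E_j(Z)$. The bundle $\mathcal L_j(-E_j)$ has at least $s_j/2>g_j$ independent sections, so it is nonspecial. By (17),
$$\sum_Iw_j-|Z|\le\sum_I(\ell_j-\deg E_j).$$
With (16), this gives the upper bound.

For the lower bound, we first show that
$$\dim V'_jW_j\ge w_j+d_j-\deg E_j.\tag{18}$$
Choose $x,y\in V'_j$ whose common zero divisor is exactly $E_j$, and put $z=y/x$. The function field $\mathcal K$ of $C_j$ has degree $d_j-\deg E_j$ over $k(z)$. Divide all sections by $x$. If $D$ is the pole divisor of $z$, then $1,z\in V'_j\subseteq L(D)$ and $W_j\subseteq L(D+E_j)$.

Let $\zeta$ be an indeterminate and $E$ an effective divisor. Consider the map $L(D+E)\otimes k(\zeta)\to\mathcal K$ that sends $\zeta$ to $z$. Its kernel consists of the sections vanishing on the generic fibre $z=\zeta$, which is linearly equivalent to $D$. So the kernel has dimension $\dim L(E)\le\deg E+1$.

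The $k(z)$-spans of $W_j$ and $V'_j$ therefore have dimensions at least $w_j-\deg E_j-1$ and $s_j/2-1$. These sum to more than $[\mathcal K:k(z)]$, because $d_j-w_j\le s_j/10$. For a nonzero $k(z)$-linear functional $\lambda$ on $\mathcal K$, the form $\lambda(ff')$ is nondegenerate, so the two spans cannot be orthogonal for it. Hence $V'_jW_j\otimes k(\zeta)\to\mathcal K$ is onto. Its kernel contains the $w_j$-dimensional space spanned by $zf\otimes1-f\otimes\zeta$, $f\in W_j$. This proves (18).

Filter $V(-Z)V$ by the subspaces $V(-Z)N_j$. This gives $\dim V(-Z)V\ge\sum_I\dim V'_jW_j$. The points of $Z$ impose independent conditions on $V^2$, so $\dim V(-Z)V\le\dim V^2-|Z|$. Combining these with (16) and (18) gives the lower bound. ∎

Let $\pi$ be the map from the disjoint union of the good $\widetilde C_j$ to $\mathcal Q$. Let $R$ be the linear span of all points of $\mathcal Q$ that do not have exactly one preimage under $\pi$.

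**Claim 3.** We have $\dim R\le24\theta+o(n)$.

*Proof.* Let $Z_0\subseteq\mathcal Q$ be linearly independent. Let $Z$ contain each of its points independently with probability $1/4$, and let $I$ be the set of indices safe for $Z$.

The space $\langle Z_0\rangle\cap\langle C_j\rangle$ has an information set of at most $s_j$ coordinates in the basis $Z_0$. The dimension of $\langle Z\rangle\cap\langle C_j\rangle$ is at most the number of these coordinates that lie in $Z$. That dimension equals $s_j-\dim V'_j$. By Chebyshev's inequality, $\Pr(j\notin I)=O(1/s_0)$, even conditionally on one given point lying in $Z$. In particular, $\mathbb E\sum_{j\notin I}(w_j+d_j)=o(n)$.

Suppose first that no point of $Z_0$ has a preimage. Let $Z'$ contain each point of $Z$ independently with probability $1/2$. Every $j\in I$ is safe for $Z'$, and $E_j(Z')\le E_j(Z)$. If $Q$ occurs in $E_j(Z)$, then $\pi(Q)$ lies in $\langle Z\rangle$, and its expansion involves at least two points of $Z$. So $Q$ occurs in $E_j(Z')$ with conditional probability at most $1/4$. Applying Claim 2 to $Z'$ and to $Z$ gives
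$$\frac{|Z_0|}8-\theta-o(n)\le\frac14\Big(\frac{|Z_0|}4+\theta\Big).$$
Hence $|Z_0|\le20\theta+o(n)$.

Suppose next that every point of $Z_0$ has at least two preimages, and fix two for each. A point of $Z$ contributes both to $\sum_I\deg E_j(Z)$, except with probability $o(1)$. Claim 2 gives $(2-o(1))|Z_0|/4\le|Z_0|/4+\theta$. Hence $|Z_0|\le4\theta+o(n)$.

Taking maximal independent sets of the two kinds proves the claim. ∎

### C. Counting rational points

By Claim 3 and Lemma 5(1), at most $72c/(\varepsilon\rho)+o(n)$ columns of $V$ lie in $R$, counting zero columns. Delete them. Delete also every column that is proportional to another remaining column. By Lemma 5(2), there are $o(n)$ of these.

A remaining column is an $\mathbb F$-rational point $P\notin R$. It has exactly one preimage, say on $\widetilde C_j$. Since $\mathcal Q$ is defined over $\mathbb F$, the Frobenius conjugate of $C_j$ lies in $\mathcal Q$. It passes through $P$, so it is not contained in $R$. Infinitely many of its points therefore lie on good curves, and it is itself a good curve. By uniqueness of the preimage, it equals $C_j$.

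Thus $C_j$ and $\widetilde C_j$ are defined over $\mathbb F$, and the preimage of $P$ is rational. Up to scaling, the coordinate $P$ is evaluation of sections of $\mathcal L_j$ at that point. By (15) and (17), the punctured code is a subcode of codimension at most $c+o(n)$ in a direct sum of $o(n)$ AG codes. Their total genus is at most $g\le\gamma n+o(n)$.

For each $\xi>0$, every curve of genus $g'$ over $\mathbb F$ has at most $(A(q)+\xi)g'+O_{q,\xi}(1)$ rational points. The remaining columns give distinct rational points on $o(n)$ curves. Therefore, using (5) and $c\ge-o(n)$,
$$n\le A(q)\,g+\frac{72\,c}{\varepsilon\rho}+o(n)\le A(q)\Big(\gamma n-\frac c2\Big)+o(n).$$
It follows that $-o(n)\le c\le2\Delta n+o(n)$. Hence $\Delta\ge0$. The number of deleted coordinates and the codimension are both at most $144\Delta n/(\varepsilon\rho)+o(n)$. ∎
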